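# Functional Linear Regression with Dependence and Error Contamination: A Short Proof of the Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a functional predictor is serially dependent and observed with functional noise, its lagged values can serve as instruments. Chen, Guo and Qiao (2022) built a slope estimator on this observation and derived its convergence rates from perturbation expansions of the estimated eigenfunctions. In this paper, we obtain their rates from one deterministic inequality and one variance calculation, without comparing any eigenfunction with its estimate. The argument covers finite and infinite dimensional predictors, and scalar and functional responses. It needs weaker moment and eigenvalue conditions, and it reduces the variance term from $M^{2\alpha+1}/n$ to $M^{\alpha}/n$. We also show that the original mixing condition must be read as applying to the response together with the predictor.

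*Some key words*: Autocovariance; Errors-in-predictors; Functional linear regression; Instrumental variables; Spectral cut-off.

## 1 Introduction

The slope in a functional linear model is usually estimated by inverting an empirical operator on its leading eigenspace. Hall and Horowitz (2007) established the optimal rate of this procedure for independent, exactly observed curves, and Imaizumi and Kato (2018) extended their analysis to functional responses. For contaminated curve time series, Chen, Guo and Qiao (2022), henceforth CGQ, replaced the covariance operator by the autocovariance-based operator of Bathia et al. (2010). They called the result the *autocovariance-based generalized method-of-moments* (AGMM) estimator.

The main result of CGQ, their Theorem 1, gives the root-$n$ rate for a finite dimensional predictor. For an infinite dimensional predictor it gives the squared error rate $n^{-(2\tau-1)/(2\alpha+2\tau)}$, where $\alpha$ and $\tau$ describe the eigenvalues and the slope coefficients. Their proof, the only one we know, adapts that of Hall and Horowitz (2007). It bounds each estimated eigenfunction, expands it in the true ones, and controls the resulting sums of inverse eigenvalue gaps over three ranges of indices. It rests on six lemmas, four of which draw on results from other papers.

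In this paper, we avoid these steps by asking only how much of each true eigenfunction lies outside the estimated eigenspace. The resulting proof has three advantages. First, it is short and self-contained. It uses two elementary lemmas, both proved in full, and its only tools from spectral theory are the spectral theorem and Weyl's inequality. Second, the same inequality handles all four combinations of predictor dimension and response type. Third, it gives a sharper bound under weaker moment and eigenvalue conditions. In particular, the rate of CGQ is not minimax optimal, which answers a question they left open.

The ingredients have precedents. Splitting the error around the empirical projection is standard for truncated singular value decompositions and principal component regression; see Hansen (1987) and Hucker and Wahl (2022). The closest use is by Seong and Seo (2021), who apply this split to a functional instrumental variable estimator and derive rates under conditions on the eigenstructure. Our projection bound is a one-vector case of the $\sin\theta$ theorem of Davis and Kahan (1970); see also Lemma B.3 of Allen-Zhu and Li (2016). Dicker et al. (2016) use that theorem to control the bias of kernel principal component regression. Our contribution is to show that these devices, applied at half the truncation level, suffice for the whole theorem of CGQ.

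Section 2 describes the model, the estimator and the idea of the proof. Section 3 states the results, and Section 4 comments on partially observed curves. Appendices A and B contain the proofs, and Appendix C examines the mixing condition.

## 2 Methodology

### 2.1 Model setup

Let $\mathcal H=L_2(\mathcal U)$ for a compact interval $\mathcal U$. We write $\|\cdot\|$ for the norm of a Hilbert space element and for the operator norm, and $\|\cdot\|_{\mathcal S}$ for the $L_2$ norm of a bivariate function. The data $(Y_t,W_t)$, $t=1,\dots,n$, follow
$$
Y_t=\langle X_t,\beta_0\rangle+\varepsilon_t,\qquad W_t=X_t+e_t. \tag{1}
$$
All variables have mean zero, and $\{(Y_t,X_t)\}$ is strictly stationary. Both $\{e_t\}$ and $\{\varepsilon_t\}$ are white noise. For all $s$ and $t$, the error $\varepsilon_t$ is independent of $X_s$, and $e_t$ is uncorrelated with $X_s$ and $\varepsilon_s$.

Let $\phi_1,\dots,\phi_d$, with $1\le d\le\infty$, be the eigenfunctions of the covariance operator of $X_t$ that have nonzero eigenvalues. As in CGQ, $\beta_0$ is identified by requiring it to lie in their closed span.

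The model implies that the residual $U_t=Y_t-\langle W_t,\beta_0\rangle=\varepsilon_t-\langle e_t,\beta_0\rangle$ satisfies
$$
E(U_tW_{t+k})=0,\qquad k\ge1. \tag{2}
$$

### 2.2 Estimation procedure

Fix $L\ge1$ and put $N=n-L$. For $k=1,\dots,L$, let $C_k(u,v)=E\{W_t(u)W_{t+k}(v)\}$ and
$$
\widehat C_k(u,v)=\frac1N\sum_{t=1}^N W_t(u)W_{t+k}(v),\qquad \widehat S_k=\frac1N\sum_{t=1}^N Y_tW_{t+k}.
$$
We stack the lags. Define $T:\mathcal H\to\mathcal H^L$ by $(Tf)_k=\int C_k(u,\cdot)f(u)\,du$, define $\widehat T$ in the same way from $\widehat C_k$, and let $\widehat S=(\widehat S_1,\dots,\widehat S_L)$. The quantities $K$, $\widehat K$ and $\widehat R$ of CGQ are then
$$
K=T^*T,\qquad \widehat K=\widehat T^*\widehat T,\qquad \widehat R=\widehat T^*\widehat S.
$$

Let $(\theta_j,\psi_j)$ and $(\widehat\theta_j,\widehat\psi_j)$ be the eigenpairs of $K$ and $\widehat K$. The eigenfunctions are orthonormal, and the eigenvalues are in nonincreasing order, padded with zeros. The AGMM estimator with $M$ components is
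$$
\widehat\beta_M=\sum_{j=1}^M\widehat\theta_j^{-1}\langle\widehat\psi_j,\widehat R\rangle\widehat\psi_j, \tag{3}
$$
taken to be zero if $M=0$ or $\widehat\theta_M=0$. When $d<\infty$, the number of components is $\widehat d=\#\{j:\widehat\theta_j\ge\epsilon_n\}$ for a threshold $\epsilon_n>0$.

### 2.3 Main idea

Sampling error enters the analysis through two quantities only:
$$
\Delta=\|\widehat K-K\|,\qquad \widehat g=\widehat S-\widehat T\beta_0=\Big(\frac1N\sum_{t=1}^NU_tW_{t+k}\Big)_{k=1}^L .
$$
Let $Q$ be the orthogonal projection onto the orthogonal complement of $\widehat\psi_1,\dots,\widehat\psi_M$. Substituting $\widehat R=\widehat K\beta_0+\widehat T^*\widehat g$ into (3) gives, whenever $\widehat\theta_M>0$,
$$
\widehat\beta_M-\beta_0=\sum_{j=1}^M\widehat\theta_j^{-1}\langle\widehat T\widehat\psi_j,\widehat g\rangle\widehat\psi_j-Q\beta_0. \tag{4}
$$

Bessel's inequality bounds the sum. For $Q\beta_0$, we show that $\|Q\psi_j\|\le2\Delta/(\theta_j-\theta_{M+1})$. We use this only for $j\le\lceil M/2\rceil$, where the denominator is at least $\theta_j-\theta_{2j}$. The remaining components of $\beta_0$ are of the same order as the truncation bias, so they need no perturbation analysis.

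### 2.4 Generalization to functional response

For a response in $\mathcal H$, the first equation in (1) becomes $Y_t(v)=\langle X_t,\gamma_0(\cdot,v)\rangle+\varepsilon_t(v)$. Here $\gamma_0\in L_2(\mathcal U^2)$, and $\gamma_0(\cdot,v)$ lies in the closed span of the $\phi_j$. We write the predictor argument first, as CGQ do in their estimator. That estimator, $\widehat\gamma_M(\cdot,v)$, is (3) computed from the scalar responses $Y_t(v)$.

## 3 Theoretical properties

We work under the following conditions.

**Condition 1.** The sequence $\{(Y_t,W_t)\}$ is strictly stationary and $\sum_{l\ge1}\psi(l)<\infty$. Here $\psi(l)$ is the smallest constant such that
$$
|P(A\cap B)-P(A)P(B)|\le\psi(l)P(A)P(B)
$$
for all events $A$ determined by the sequence up to time $t$ and $B$ determined by it from time $t+l$ on.

**Condition 2.** $E\|W_t\|^2<\infty$ and $E\varepsilon_t^2<\infty$.

CGQ assume the stronger bounds $\sum_l l\psi^{1/2}(l)<\infty$ and $E\|W_t\|^4<\infty$. They write the mixing condition for $\{W_t\}$ alone, but the proof of their Lemma 2 applies a result for mixing sequences to the products $Y_tW_{t+k}$. Condition 1 makes this use explicit. Appendix C shows that both parts of their theorem are false under the literal wording, and that our proof also covers the other ways of repairing it.

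**Condition 3.** (i) If $d<\infty$, then $\theta_d>0=\theta_{d+1}$. (ii) If $d=\infty$, there are $\kappa>0$ and $\alpha>1$ such that $\theta_j-\theta_{2j}\ge\kappa j^{-\alpha}$ for all $j\ge1$. (iii) The families $\{\phi_j\}_{j\le d}$ and $\{\psi_j\}_{j\le d}$ have the same closed span.

By (iii), $\beta_0=\sum_{j\le d}b_j\psi_j$ with $b_j=\langle\beta_0,\psi_j\rangle$.

**Condition 4.** If $d=\infty$, then $|b_j|\le Cj^{-\tau}$ for all $j\ge1$, where $C>0$ and $\tau\ge\alpha+1/2$.

Conditions 3(iii) and 4 are those of CGQ. They also require distinct eigenvalues and, when $d=\infty$, that $\theta_j-\theta_{j+1}\ge cj^{-\alpha-1}$. Adding $j$ consecutive gaps gives $\theta_j-\theta_{2j}\ge jc(2j)^{-\alpha-1}$, which is Condition 3(ii) with $\kappa=2^{-\alpha-1}c$.

**Theorem 1.** *Assume Conditions 1–4, and let $n\to\infty$.*

*(i) If $d<\infty$, $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, then*
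$$
\|\widehat\beta_{\widehat d}-\beta_0\|=O_P(n^{-1/2}).
$$

*(ii) If $d=\infty$ and the positive integers $M=M_n$ satisfy $M^{2\alpha}/n\to0$, then*
$$
\|\widehat\beta_M-\beta_0\|^2=O_P\big(M^{\alpha}n^{-1}+M^{-2\tau+1}\big).
$$

**Remarks.** (a) The choice $M\asymp n^{1/(2\alpha+2\tau)}$ is admissible in (ii). Since $M^\alpha\le M^{2\alpha+1}$, it yields
$$
\|\widehat\beta_M-\beta_0\|^2=O_P\big(M^{2\alpha+1}n^{-1}+M^{-2\tau+1}\big)=O_P\big(n^{-\frac{2\tau-1}{2\alpha+2\tau}}\big).
$$
Together with (i), this is Theorem 1 of CGQ.

(b) The choice $M\asymp n^{1/(\alpha+2\tau-1)}$ is also admissible, because $\alpha+2\tau-1\ge3\alpha$. It gives the faster rate $n^{-(2\tau-1)/(\alpha+2\tau-1)}$. The constants in the proof depend only on $L,\kappa,\alpha,C,\tau$ and on upper bounds for the quantities in Conditions 1 and 2. The faster rate is therefore uniform over the corresponding class of models, and the rate in (a) is not minimax. We do not prove a matching lower bound.

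(c) Remark (b) does not conflict with the lower bound of Hall and Horowitz (2007). Their $\alpha$ describes a covariance operator, whereas $K$ is quadratic in the autocovariances.

For a functional response, write $\gamma_0(u,v)=\sum_{j\le d}\psi_j(u)b_j(v)$. Conditions 2 and 4 are replaced by the following.

**Condition 5.** $E\|W_t\|^2<\infty$ and $E\|\varepsilon_t\|^2<\infty$.

**Condition 6.** If $d=\infty$, then $\|b_j\|\le Cj^{-\tau}$ for all $j\ge1$, where $C>0$ and $\tau\ge\alpha+1/2$.

CGQ assume $b_j=\sum_\ell b_{j\ell}\psi_\ell$ with $|b_{j\ell}|\le C(j+\ell)^{-\tau-1/2}$. This gives $\|b_j\|^2\le C^2j^{-2\tau}/(2\tau)$, so the next result contains their Theorem 2.

**Theorem 2.** *Under Conditions 1, 3, 5 and 6, both parts of Theorem 1 hold with $\|\widehat\gamma_{\widehat d}-\gamma_0\|_{\mathcal S}$ and $\|\widehat\gamma_M-\gamma_0\|_{\mathcal S}$ in place of the errors for $\beta_0$.*

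## 4 Partially observed functional predictor

Our argument does not depend on how the lagged moments are estimated. Suppose that $\widehat C_k$ and $\widehat S_k$ are replaced by smoothers whose $L_2$ errors for $C_k$ and $E(Y_tW_{t+k})$ are $O_P(\delta_n)$, with $\delta_n\to0$. Theorem 3 of CGQ, which we do not reprove, provides such rates.

By (2), $E(Y_tW_{t+k})=(T\beta_0)_k$, so $\Delta$ and $\|\widehat S-\widehat T\beta_0\|$ are both $O_P(\delta_n)$. Appendix A.1 then applies with $\delta_n$ in place of $n^{-1/2}$. For $d<\infty$, the error is $O_P(\delta_n)$ provided $\epsilon_n\to0$ and $\delta_n/\epsilon_n\to0$. For $d=\infty$, the squared error is $O_P(M^\alpha\delta_n^2+M^{-2\tau+1})$ provided $M^\alpha\delta_n\to0$.

## A Appendix

We use Weyl's inequality (Bosq, 2000, Lemma 4.2): corresponding ordered eigenvalues of two compact, self-adjoint, nonnegative operators differ by at most the operator norm of the difference of the operators. Thus
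$$
|\widehat\theta_j-\theta_j|\le\Delta,\qquad j\ge1. \tag{5}
$$
Lemmas 1 and 2 are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

Lemma 2 with $V_t=W_t$ gives $\|\widehat T-T\|^2\le\sum_k\|\widehat C_k-C_k\|_{\mathcal S}^2=O_P(n^{-1})$. Moreover, $\Delta\le\|\widehat T-T\|(\|\widehat T\|+\|T\|)$. Lemma 2 also applies to $V_t=U_t$, which is square integrable because $E\|e_t\|^2\le E\|W_t\|^2$. In view of (2), we obtain
$$
\Delta=O_P(n^{-1/2}),\qquad\|\widehat g\|=O_P(n^{-1/2}). \tag{6}
$$

#### A.1.1 Proof of Theorem 1(i)

By (6), $\Delta<\epsilon_n\le\theta_d/2$ with probability tending to one. On this event, (5) gives $\widehat\theta_{d+1}<\epsilon_n\le\theta_d/2\le\widehat\theta_d$, so $\widehat d=d$. Lemma 1 with $m=M=d$ yields
$$
\|\widehat\beta_{\widehat d}-\beta_0\|\le(2/\theta_d)^{1/2}\|\widehat g\|+\frac{2\Delta}{\theta_d}\sum_{j\le d}|b_j|.
$$
The right side is $O_P(n^{-1/2})$ by (6). ∎

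#### A.1.2 Proof of Theorem 1(ii)

By (6) and $M^{2\alpha}/n\to0$, we have $\Delta\le\kappa M^{-\alpha}/2$ with probability tending to one. Condition 3(ii) gives $\theta_M\ge\kappa M^{-\alpha}$. Hence, on this event, $\widehat\theta_M\ge\kappa M^{-\alpha}/2$ by (5).

Take $m=\lceil M/2\rceil$. For $j\le m$ we have $2j\le M+1$, so $\theta_j-\theta_{M+1}\ge\kappa j^{-\alpha}$. Condition 4 then gives
$$
\sum_{j\le m}\frac{|b_j|}{\theta_j-\theta_{M+1}}\le\frac C\kappa\sum_{j\le m}j^{-1/2}\le\frac{2C}{\kappa}M^{1/2},\qquad \sum_{j>m}b_j^2\le C^2(M/2)^{-2\tau+1}.
$$
By Lemma 1,
$$
\|\widehat\beta_M-\beta_0\|\le(2M^\alpha/\kappa)^{1/2}\|\widehat g\|+4C\kappa^{-1}M^{1/2}\Delta+C(M/2)^{-\tau+1/2}.
$$
Square this bound and use (6) and $M\le M^\alpha$. ∎

### A.2 Proof of Theorem 2

Lemma 1 is deterministic, so it applies to the responses $Y_t(v)$ for almost every $v$. Take $L_2$ norms in $v$. By Minkowski's inequality, (7) below holds for $\|\widehat\gamma_M-\gamma_0\|_{\mathcal S}$, with $\|b_j\|$ in place of $|b_j|$ and
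$$
\|\widehat g\|^2=\sum_{k=1}^L\Big\|\frac1N\sum_{t=1}^NU_t\otimes W_{t+k}\Big\|_{\mathcal S}^2 .
$$
Here $U_t(v)=Y_t(v)-\langle W_t,\gamma_0(\cdot,v)\rangle$, and $E(U_t\otimes W_{t+k})=0$ as in (2). Lemma 2 again gives (6), and Sections A.1.1 and A.1.2 apply unchanged. ∎

## B Technical lemmas

### B.1 Lemma 1 and its proof

**Lemma 1.** *Let $\beta_0=\sum_{j\le d}b_j\psi_j$. If $1\le m\le M$, $\widehat\theta_M>0$ and $\theta_m>\theta_{M+1}$, then*
$$
\|\widehat\beta_M-\beta_0\|\le\frac{\|\widehat g\|}{\widehat\theta_M^{1/2}}+2\Delta\sum_{j\le m}\frac{|b_j|}{\theta_j-\theta_{M+1}}+\Big(\sum_{j>m}b_j^2\Big)^{1/2}. \tag{7}
$$

**Proof.** Since $\widehat K=\widehat T^*\widehat T$, the vectors $\widehat\theta_j^{-1/2}\widehat T\widehat\psi_j$, $j\le M$, are orthonormal. By Bessel's inequality, the sum in (4) has norm at most $\widehat\theta_M^{-1/2}\|\widehat g\|$.

The projection $Q$ commutes with $\widehat K$, and $\widehat K$ has norm $\widehat\theta_{M+1}\le\theta_{M+1}+\Delta$ on the range of $Q$. As $\|Q\psi_j\|\le1$,
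$$
\theta_j\|Q\psi_j\|=\|QK\psi_j\|\le\|\widehat KQ\psi_j\|+\Delta\le\theta_{M+1}\|Q\psi_j\|+2\Delta. \tag{8}
$$
Thus $\|Q\psi_j\|\le2\Delta/(\theta_j-\theta_{M+1})$ for $j\le m$. Insert this into
$$
\|Q\beta_0\|\le\sum_{j\le m}|b_j|\,\|Q\psi_j\|+\Big\|\sum_{j>m}b_j\psi_j\Big\|
$$
to obtain (7). ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Assume Condition 1 and $E\|W_t\|^2<\infty$. Let $V_t$ be a fixed measurable function of $(Y_t,W_t)$ with values in a separable Hilbert space and $E\|V_t\|^2<\infty$. For fixed $k\ge1$, put $Z_t=V_t\otimes W_{t+k}$. Then*
$$
E\Big\|\frac1N\sum_{t=1}^NZ_t-EZ_1\Big\|^2=O(N^{-1}),
$$
*where the norm is that of the Hilbert tensor product.*

**Proof.** We use the classical covariance inequality for $\psi$-mixing (see Doukhan, 1994) and include its proof. Let $F$ and $G$ be square integrable elements of a separable Hilbert space, determined by times up to $t$ and from $t+l$ on, respectively. Then
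$$
|E\langle F,G\rangle-\langle EF,EG\rangle|\le\psi(l)\,E\|F\|\,E\|G\|. \tag{9}
$$
Indeed, if $F=\sum_if_i1_{A_i}$ and $G=\sum_jg_j1_{B_j}$ for finite partitions, the left side is at most $\psi(l)\sum_{i,j}\|f_i\|\|g_j\|P(A_i)P(B_j)$. The general case follows by approximation in mean square.

Apply (9) to truncations of $\|V_t\|^2$ and $\|W_{t+k}\|^2$. Monotone convergence gives
$$
\sigma^2:=E\|Z_t-EZ_t\|^2\le E\|Z_t\|^2\le\{1+\psi(k)\}E\|V_t\|^2E\|W_t\|^2<\infty .
$$
The quantity $|E\langle Z_t-EZ_t,Z_{t+h}-EZ_{t+h}\rangle|$ is at most $\sigma^2$ for $0\le h\le k$. By (9), it is at most $\psi(h-k)\sigma^2$ for $h>k$. The mean square in the lemma is therefore at most $N^{-1}\sigma^2\{2k+1+2\sum_l\psi(l)\}$. ∎

## C The mixing condition

Nothing in this appendix is needed for Theorems 1 and 2.

### C.1 Mixing of the predictor alone is insufficient

Fix $1\le d\le\infty$ and orthonormal functions $\phi_j$. Let $\mu$ be the law of a sequence $s=(s_0,s_1,\dots)$ of independent fair signs, and put $\rho_j=1/(2j^2)$. Consider the stationary Markov chain $(s_{tj})_{j\ge0}$, indexed by $t$, with marginal $\mu$ and transition density $1+\sum_{j=1}^d\rho_js_js_j'$ with respect to $\mu$.

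Its $l$-step density is $1+\sum_j\rho_j^ls_js_j'$, so its mixing coefficients are at most $\sum_j\rho_j^l\le2^{1-l}$. The signs $s_{t0}$ are i.i.d. and independent of the other coordinates. With one further independent fair sign $\xi$, set
$$
X_t=\sum_{j=1}^dj^{-1}s_{tj}\phi_j,\qquad e_t=s_{t0}\phi_1,\qquad\beta_0=0,\qquad Y_t=\varepsilon_t=\xi s_{t+1,0}.
$$

The $\varepsilon_t$ are i.i.d., independent of $\{X_t\}$ and uncorrelated with every $e_s$. The sequence $\{W_t\}$ is bounded and geometrically $\psi$-mixing. Also $C_k=\sum_jj^{-2}\rho_j^k\,\phi_j\otimes\phi_j$, so $\psi_j=\phi_j$ and $\theta_j=\sum_{k=1}^L4^{-k}j^{-4-4k}$ for $j\le d$. Every assumption of CGQ thus holds as literally worded, with $\alpha=8$.

By the ergodic theorem for the chain, $\widehat S_1\to\xi\phi_1$ and $\widehat S_k\to0$ for $k\ge2$. Lemma 2, applied to $\{W_t\}$ alone, still gives $\widehat T\to T$ and $\Delta=O_P(n^{-1/2})$. Hence $\widehat R\to\xi\phi_1/2$ in probability.

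For either truncation rule in Theorem 1, $M\ge1$ and $\widehat\theta_M>0$ with probability tending to one. Then (8) gives $\|Q\phi_1\|\le2\Delta/(\theta_1-\theta_2)\to0$, and so
$$
\widehat\theta_1\|\widehat\beta_M\|\ge\|\widehat K\widehat\beta_M\|=\|(I-Q)\widehat R\|\to1/2
$$
in probability. Since $\beta_0=0$, the estimator is inconsistent.

### C.2 Other repairs

Mixing of $\{W_t\}$ alone always gives the first bound in (6). Joint mixing is used only for the second.

One alternative is to assume that $\{X_t\}$, $\{e_t\}$ and $\{\varepsilon_t\}$ are mutually independent and that the $e_t$ are i.i.d. For each $k\ge1$, the terms $U_tW_{t+k}$ are then orthogonal in $t$, so $E\|\widehat g\|^2=LN^{-1}EU_1^2\,E\|W_1\|^2$. Theorem 1 follows as before.

More generally, take any assumption under which $\|\widehat R-K\beta_0\|=O_P(n^{-1/2})$, as Lemma 2 of CGQ asserts. The sum in (4) has norm at most $\widehat\theta_M^{-1}\|\widehat R-\widehat K\beta_0\|$, and $\|\widehat R-\widehat K\beta_0\|\le\|\widehat R-K\beta_0\|+\Delta\|\beta_0\|$. Appendix A.1 then proves Theorem 1 with $M^{2\alpha}$ in place of $M^\alpha$ in the error bound. This still implies the theorem of CGQ.

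## References

Allen-Zhu, Z. and Li, Y. (2016). LazySVD: even faster SVD decomposition yet without agonizing pain. arXiv:1607.03463.

Bathia, N., Yao, Q. and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. *The Annals of Statistics*, **38**, 3352–3386.

Bosq, D. (2000). *Linear Processes in Function Spaces: Theory and Applications*. Springer, New York.

Chen, C., Guo, S. and Qiao, X. (2022). Functional linear regression: dependence and error contamination. *Journal of Business and Economic Statistics*, **40**, 444–457. Statements and numbering refer to arXiv:1806.05471.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, **7**, 1–46.

Dicker, L. H., Foster, D. P. and Hsu, D. (2016). Kernel ridge vs. principal component regression: minimax bounds and adaptability of regularization operators. arXiv:1605.08839.

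Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer, New York.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, **35**, 70–91.

Hansen, P. C. (1987). The truncated SVD as a method for regularization. *BIT*, **27**, 534–553.

Hucker, L. and Wahl, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. *Journal of Multivariate Analysis*, **163**, 15–36.

Seong, D. and Seo, W.-K. (2021). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. arXiv:2110.12722.
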